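# Sharp Sparsity Bounds for Multi-Stage Stationary Treatment Policy with Latent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage stationary treatment policy applies one randomized rule at each of $T$ stages. Existing inference for such policies assumes that the best rule is sparse. We ask how many variables a near-optimal rule needs when sparsity is not assumed. We consider logistic policies with scaling parameter $\tau$ and coefficients in the unit $L_1$ ball. The environment has $w$ latent states, may change at every stage, and need not mix. For fixed $w\ge3$ and long horizons, we show that order $(\log T)^{2w-4}/(\tau^2\epsilon)$ variables suffice to come within $\epsilon$ of the optimal value, in any dimension, and that this many can be necessary. A polylogarithmic number also suffices under low-rank transitions. The main step is to prove that the value function stays bounded on a complex neighborhood of inverse polylogarithmic width. This also gives confidence intervals of length $\mathrm{polylog}(nT)/\sqrt n$ for a fixed number of policy parameters, and it proves a conjecture of Chattopadhyay, Hatami, Reingold and Tal on branching programs.

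## 1 Introduction

Dynamic treatment regimes adapt a patient's treatment to features that evolve over time. In mobile health the number of decisions is very large: a rule that reads a glucose monitor every five minutes acts about $10^5$ times a year. Gao et al. (2023) propose multi-stage stationary treatment policies (MSTPs) for such settings. An MSTP uses a single logistic rule at all stages, although the patient's dynamics may change. Every variable in the rule must be measured at every stage, so it matters how many variables there are.

Most work on high-dimensional policies starts from a sparsity assumption. Shi et al. (2018) and Liang et al. (2022) estimate sparse decision rules, Ma et al. (2023) select a small sufficient state, and Gao et al. (2023) construct confidence intervals (CIs) when the optimal MSTP is sparse. Without such an assumption, Maurey's sampling argument still gives a sparse approximation, with an error governed by the second derivative of the objective (Pisier, 1981; Shalev-Shwartz et al., 2010). However, the usual derivative bounds for value functions are polynomial in the horizon (Agarwal et al., 2021). For MSTPs they give order $T/(\tau^2\epsilon)$ variables. Better behavior in the horizon is known under mixing (Hu and Wager, 2023) or for time-homogeneous finite chains (O'Cinneide, 1993; Li et al., 2021).

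The closest results without these conditions come from complexity theory. A read-once branching program of width $w$ is a deterministic, time-varying system with $w$ states that reads $T$ coin flips. Following Brody and Verbin (2010), Steinberger (2013) showed that its sensitivity to the bias of a nearly fair coin is $O_w((\log T)^{w-2})$, which is sharp. Cohen et al. (2014) allowed history-dependent biases, Steinke et al. (2014) gave the corresponding first-order Fourier bound, and Braverman et al. (2021) studied large widths. At order $k$, Chattopadhyay et al. (2018) proved the bound $O(\log T)^{wk}$. They conjectured that the sharp first-order bound, raised to the power $k$, is the correct one (see Agrawal, 2020, Section 3).

To count variables exactly, we need the sharp second-order bound, for arbitrary treatment probabilities and random transitions. We prove it at all orders at once. The main tool is a convex potential that controls the variation of a martingale with few possible values.

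This paper makes three contributions. (1) We determine the worst-case loss from restricting an MSTP to $s$ variables, up to a factor depending only on the number of latent states. (2) We prove a perturbation bound with the sharp exponent $w-2$, and a version for low-rank transitions on arbitrary state spaces. The conjecture above, which to our knowledge was open, is a special case. (3) We construct CIs whose length is polylogarithmic in $T$. Under the same assumptions, a trial that flips a fair coin at every stage needs $\exp(T^c)$ subjects.

Section 2 describes the model and the two procedures. Section 3 states the results, and Section 4 gives the environments behind the lower bounds. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Methodology

At stage $t\in\{1,\dots,T\}$, a subject has features $X_t\in\mathbb R^d$, receives a treatment $A_t\in\{-1,1\}$, and obtains a reward $R_t$. Let $\sigma(g)=1/(1+e^{-g})$. As in Gao et al. (2023), the MSTP with parameter $\theta\in\mathbb R^{d+1}$ is
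$$\pi^\theta(a\mid x)=\sigma\{a\,g(x,\theta)\},\qquad g(x,\theta)=\Big(\theta_0+\sum_{j=1}^d\theta_jx_j\Big)\Big/\tau .$$
Its value is the average reward $V(\theta)=T^{-1}\mathbb E^\theta\sum_{t=1}^TR_t$.

**Assumption 1 (Boundedness).** $\|X_t\|_\infty\le1$, $R_t\in[0,1]$, and $0<\tau\le1$.

**Assumption 2 (Latent states).** There are possibly unobserved states $Z_t$ such that, given the past, the law of $X_t$ depends only on $(t,Z_t)$, and the law of $(R_t,Z_{t+1})$ depends only on $(t,Z_t,X_t,A_t)$. For some $w\ge2$, one of the following holds.

(a) Each $Z_t$ has at most $w$ possible values.

(b) For each $t$, the conditional laws of $Z_{t+1}$ given $(Z_t,X_t,A_t)$ span a linear space of dimension at most $w$.

Case (a) is a partially observed model, so the features need not be Markov. Case (b) includes linear Markov decision processes (Jin et al., 2020). In both cases all laws may depend on $t$ arbitrarily, and all $d$ features may affect the outcomes.

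Set $m=w-2$ in case (a) and $m=2w$ in case (b). With $\Lambda_0=1$, define
$$\Lambda_m=\Big\{6e\Big(1+\frac{2\log T}{m}\Big)\Big\}^m,\qquad \delta=\frac{10^{-4}}{\Lambda_m},\qquad \rho=\frac{\tau\delta}{2}.\tag{1}$$

### 2.1 Approximate Policy Parameter with Variable Selection

Call $\theta$ *$s$-sparse* if at most $s$ of $\theta_1,\dots,\theta_d$ are nonzero. The loss from selecting $s$ variables is
$$\Gamma_s=\max_{\|\theta\|_1\le1}V(\theta)-\max_{\|\theta\|_1\le1,\ \theta\ s\text{-sparse}}V(\theta).$$
We use the $L_1$ norm because the Lasso penalty controls it. Enlarging the ball is the same as decreasing $\tau$.

Given $\theta\neq0$, Maurey's method draws independent vectors $U_1,\dots,U_s$, each equal to $\|\theta\|_1\operatorname{sign}(\theta_j)e_j$ with probability $|\theta_j|/\|\theta\|_1$. It returns
$$\tilde\theta=(U_1+\dots+U_s)/s.\tag{2}$$
This vector is $s$-sparse, and $\|\tilde\theta\|_1\le\|\theta\|_1$. Since the policy is stationary, the same error $\tilde\theta-\theta$ acts at all $T$ stages. The question is how far its effects can accumulate.

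### 2.2 Statistical Inference for Selected Parameters

Fix $p$ coordinates, including the intercept, and set the others to zero. The target is a maximizer $\theta^*$ of $V$ over the Euclidean unit ball $\Theta\subset\mathbb R^p$. We randomize each subject to one policy for the whole study, as in parameter-based exploration (Sehnke et al., 2010), and interpolate between the arms. No importance weights are used.

Let $\lambda_k=1+\log(k+1)$ and $\gamma_k=8p\lambda_k^{p-1}(1+\rho)^{-k}/\rho$. Let $N$ be the smallest positive integer with
$$\sum_{k\ge N}(k+1)^2(\gamma_k+\gamma_{k+1})\le n^{-1/2}.$$

**Algorithm 1.** *Input:* $n\ge(N+1)^p$ subjects and a level $\alpha$.

1. Assign $n_0=\lfloor n/(N+1)^p\rfloor$ subjects to each parameter in the grid $\{\cos(k\pi/N):0\le k\le N\}^p$.
2. Let $\hat V$ be the polynomial of degree at most $N$ in each coordinate that interpolates the mean observed rewards of the arms.
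3. Compute
$$c_n=\sqrt p\,\Big[N^2\lambda_N^p\sqrt{\log\{2(N+1)^p/\alpha\}/(2n_0)}+n^{-1/2}\Big].$$
4. Form the set $\mathcal C=\{\theta\in\Theta:\hat V(\theta')-\hat V(\theta)\le c_n\|\theta'-\theta\|_2\text{ for all }\theta'\in\Theta\}$.

*Output:* for each coordinate $j$, the smallest interval containing $\{\theta_j:\theta\in\mathcal C\}$.

## 3 Theoretical Results

We start with the perturbation bound. Write $\operatorname{diam}f=\sup_{z,z'}\|f(z)-f(z')\|$.

**Lemma 3.1.** *Let $Z_1,\dots,Z_u$, with $u\le T$, be a Markov chain with kernels $P_t$, and let $f_t$ be a function of $Z_t$. Suppose that either*

*(a) there are at most $w$ states at each time, and the $f_t$ take values in a normed space; or*

*(b) the rows of each $P_t$ span at most $w$ dimensions, and the $f_t$ are bounded, measurable and complex.*

*Let $\delta$ be as in (1). If*
$$\|f_t(z)-P_tf_{t+1}(z)\|\le\delta\,\mathbb E\big[\|f_{t+1}(Z_{t+1})-P_tf_{t+1}(z)\|\,\big|\,Z_t=z\big]\tag{3}$$
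*for all $t<u$ and all $z$, then $\sup\|f_1\|\le\sup\|f_u\|+\frac12\operatorname{diam}f_u$.*

Iterating (3) directly gives only a factor $(1+2\delta)^T$, which is bounded when $\delta$ is of order $1/T$. The lemma allows $\delta$ of order $(\log T)^{-m}$.

**Theorem 3.2.** *Under Assumptions 1 and 2, $V$ extends holomorphically to $\{\theta+iv:\theta,v\in\mathbb R^{d+1},\ \|v\|_1<\rho\}$, and $|V|\le2$ there. Consequently, for all real $\theta,v$ and all $k\ge1$,*
$$|\partial_v^kV(\theta)|\le2\,k!\,(\|v\|_1/\rho)^k.\tag{4}$$

The next theorem is our main result.

**Theorem 3.3.** *(i) Under Assumptions 1 and 2, for all $d$, $s$ and $\theta$, the approximation (2) satisfies*
$$\mathbb EV(\tilde\theta)\ge V(\theta)-\frac{8\|\theta\|_1^2}{\rho^2s}.$$
*In particular, $\Gamma_s\le C\Lambda_m^2/(\tau^2s)$ for a universal constant $C$.*

*(ii) There are universal constants $c,C_0>0$ with the following property. If $w\ge3$, $\log T\ge C_0w$ and $1\le s\le T^{1/10}$, then some environment with $d<4s$ satisfies Assumptions 1 and 2(a) and has*
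$$\Gamma_s\ge c\min\Big\{1,\ \frac1{\tau^2s}\Big(\frac{\log T}{16(w-2)}\Big)^{2w-4}\Big\}.$$

In the range of part (ii), the worst-case loss with $w$ latent states is therefore
$$\sup\Gamma_s\asymp_w\min\Big\{1,\frac{(\log T)^{2w-4}}{\tau^2s}\Big\}.$$
Each additional state multiplies the required number of variables by order $(\log T)^2$. Some restriction on $w$ is needed, since $w$ proportional to $\log T$ already forces polynomially many variables. Part (i) uses only (4), so part (ii) also shows that, in case (a), the width $\rho$ is optimal up to a factor $C^w$.

For the length of the CIs we use a global form of the curvature condition of Gao et al. (2023).

**Assumption 3.** For some $\kappa>0$, $V(\theta^*)-V(\theta)\ge\frac\kappa2\|\theta-\theta^*\|_2^2$ for all $\theta\in\Theta$.

**Theorem 3.4.** *(i) Under Assumptions 1 and 2, there is an event of probability at least $1-\alpha$ on which $\mathcal C$ contains every maximizer of $V$ over $\Theta$. If Assumption 3 also holds, every interval has length at most $8c_n/\kappa$ on this event. Moreover, $N\le C_p\rho^{-1}\log(n/\rho)$ and $c_n\le C_{p,\alpha}N^{p/2+3}/\sqrt n$.*

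*(ii) Fix $\tau$. There are $c,\kappa>0$ and, for all large $T$, two environments with three latent states that satisfy Assumptions 1–3 and have the following property. Suppose that $n\le\exp(T^c)/20$ subjects are treated by independent fair coins. Then any CI for $\theta_0^*$ with 95% coverage in both environments has length at least $2$ with probability at least $0.8$.*

For fixed $p,w,\tau,\kappa,\alpha$, the length in part (i) is $\mathrm{polylog}(nT)/\sqrt n$. Coverage does not require a unique optimum.

Finally, we record the consequence for branching programs. Such a program starts from a fixed state, updates it by $Z_{t+1}=\psi_t(Z_t,a_t)$, and outputs a function of the last state. Its width is the largest number of states at any time.

**Corollary 3.5.** *Let $f:\{-1,1\}^{T-1}\to\{0,1\}$ be computed by a read-once branching program of width $w\ge2$, and write $f(a)=\sum_I\hat f(I)\prod_{t\in I}a_t$. Then, for all $k\ge1$,*
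$$\sum_{|I|=k}|\hat f(I)|\le\tfrac32\,(10^4\Lambda_{w-2})^k\le\{C_w(\log T)^{w-2}\}^k .$$

This is the bound conjectured by Chattopadhyay et al. (2018).

## 4 Worst-Case Scenarios

We now describe the environments used for the lower bounds. In both, the early treatments may make the subject permanently unresponsive. Only responsive subjects earn rewards, and all rewards not specified below are zero.

**Scenario 1.** This scenario proves Theorem 3.3(ii). It uses recursive amplification, following Valiant (1984) and Brody and Verbin (2010).

Let $m=w-2$ and $b=\lfloor T^{1/(2m+2)}\rfloor$. Let $\varepsilon$ solve $(1-\varepsilon)^b=\varepsilon$, so that $1/(2b)\le\varepsilon<1/2$. Let $d$ be the power of two with $2s\le d<4s$, and put $\beta=1/(2bd^4)$.

A *block* with feature $x$ and sign $a$ lasts $b^m$ stages, during which $X_t=x$. Its stages are the leaves of a complete $b$-ary tree of height $m$, read from left to right.

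- A leaf *fires* with probability $2\varepsilon$ if $A_t=a$, and does not fire otherwise.
- An internal node fires exactly when none of its children fires.
- If the root fires, the subject becomes unresponsive with probability $\beta/\varepsilon$.

This needs only the $w$ states $0,\dots,m+1$. State $m+1$ is the absorbing unresponsive state. State $j\in\{1,\dots,m\}$ means that the highest current ancestor with a child known to have fired has height $j$. State $0$ means that there is no such ancestor.

A leaf that fires changes state $0$ to $1$. Next, the internal nodes that end at the current leaf are processed in increasing order of height $j$. State $j$ becomes $0$, state $0$ becomes $j+1$, and higher states are unchanged. At the root, the move from $0$ to $m+1$ is made only with probability $\beta/\varepsilon$.

Let $\Omega$ be a list of $d^4$ vectors in $\{-1,1\}^d$ such that a uniform draw has four-wise independent uniform coordinates. One bit of the values of the polynomials of degree at most three over the field with $d$ elements gives such a list. For $\omega\in\Omega$ with coordinate mean $\bar\omega$, put $x_\omega=(\omega-\bar\omega\mathbf 1)/2$.

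The environment runs $2b$ blocks for each feature $x_\omega$ and each sign. This takes $4d^4b^{m+1}\le1024\,T^{9/10}\le T/2$ stages. Then, for each $a\in\{-1,1\}$, it runs $\lfloor T/4\rfloor$ stages with $X_t=a\tau\mathbf 1$, in which a responsive subject earns $R_t=1\{A_t=a\}$.

**Scenario 2.** This scenario proves Theorem 3.4(ii). Let $X_t=0$, $q=\sigma(-1/\tau)$, $L=\lceil\log T/\log(1/q)\rceil$ and $B=\lfloor T/(2L)\rfloor$. The study starts with $B$ blocks of $L$ stages. In the first environment, the subject becomes unresponsive if all treatments in some block are $-1$. In the second, $+1$ replaces $-1$. A responsive subject earns $1$ in each of the last $\lfloor T/2\rfloor$ stages. Three states suffice: the current run is intact, it is broken, or the subject is unresponsive.

## 5 Discussion

We have shown that an $L_1$ bound and a bounded number of latent states make an MSTP approximately sparse, and we have found the exact order of the number of variables needed. The results concern rates. The constants have not been optimized and are too large for planning a trial.

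Our setting differs from that of Gao et al. (2023) in two respects. We assume latent structure, which they do not. Also, our CIs concern a fixed number of coordinates and need a different trial design, so they do not replace their high-dimensional procedure at short horizons.

One exponent remains undetermined. For transitions of rank $w$, our bounds place the exponent of $\log T$ in the number of variables between $2w-4$ and $4w$.

## Appendix A. Theoretical Proofs

### A.1 Variation of Martingales with Few Values

A bounded martingale can have expected total variation of order $\sqrt T$ (Mertens and Zamir, 1977). The next lemma gives a much smaller bound when the martingale has few values.

**Lemma A.1.** *Let $M_0,\dots,M_k$, with $k\le T$, be a martingale in $[0,1]$ with $M_0$ nonrandom. Let $\zeta\ge1$ be a stopping time with $\mathbb P(\zeta>k)\ge1/3$. Suppose that $M_t\in F_t$ on $\{t<\zeta\}$, for nonrandom sets $F_t\subset[0,1]$ of size at most $m+1$. Then*
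$$\mathbb E\sum_{t<k\wedge\zeta}|M_{t+1}-M_t|\le20\Lambda_mM_0+4/T.$$

*Proof.* Write $\Delta_t=M_{t+1}-M_t$. We may assume $M_0>0$.

If $m=0$, then $\Delta_t$ is constant on $\{t+1<\zeta\}$. The martingale property gives $\mathbb E[|\Delta_t|;t+1<\zeta]\le\mathbb E[|\Delta_t|;\zeta=t+1]$. Also $M_t\le3M_0$ on $\{t<\zeta\}$. The expected sum is therefore at most $2\mathbb E[M_\zeta+M_{\zeta-1};\zeta\le k]\le8M_0$.

Now let $m\ge1$ and $\eta=m/(m+2\log T)$. Then $T^{2\eta}(6/\eta)^m\le\Lambda_m$.

*Step 1: a family of convex functions.* The *cells* of a finite set $K$ are the open intervals that make up $\mathbb R\setminus K$. Call $\emptyset=K_0\subset K_1\subset\dots\subset K_m\subset[0,1]$ *admissible* if $K_1$ is a single point $c$ and each cell of $K_{j-1}$ contains at most one point of $K_j$. Let $D_j=0$ on $K_j$. On a cell $(l,r)$ of $K_j$, with $1/\infty=0$, let
$$D_j(x)=\Big(\frac1{x-l}+\frac1{r-x}\Big)^{-1}.$$
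Then $D_j(x)\le\operatorname{dist}(x,K_j)$, and shrinking a cell decreases $D_j$. Define
$$\phi=\sum_{j=1}^m(\eta/6)^{j-1}D_j^{1+\eta}.$$
This function is continuously differentiable, and
$$|x-c|^{1+\eta}\le\phi(x)\le\tfrac65|x-c|^{1+\eta}.\tag{5}$$

On a cell of length $h\le\infty$, we have $(D_j')^2=1-4D_j/h$ and $D_j''=-2/h$. Hence
$$(D_j^{1+\eta})''=(1+\eta)\{\eta D_j^{\eta-1}-(2+4\eta)D_j^\eta/h\}.$$
The negative term vanishes for $j=1$. For $j\ge2$, every bounded cell of $K_j$ has an endpoint in $K_{j-1}$. Thus $D_j\le D_{j-1}\le h$ on the cell, and $D_j^\eta/h\le D_{j-1}^{\eta-1}$. It follows that
$$(D_j^{1+\eta})''\ge(1+\eta)(\eta D_j^{\eta-1}-6D_{j-1}^{\eta-1}).$$
The weighted sum telescopes, so $\phi''\ge6(\eta/6)^mD_m^{\eta-1}$ off $K_m$. In particular, $\phi$ is convex.

If the closed interval between $x$ and $y$ meets $K_m$, then $D_m\le|y-x|$ throughout that interval. In that case
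$$\phi(y)-\phi(x)-\phi'(x)(y-x)\ge3(\eta/6)^m|y-x|^{1+\eta}.\tag{6}$$

*Step 2: separating the values.* Let $F\subset[0,1]$ be nonempty with $|F|\le m+1$. We claim that any admissible sequence can be replaced, without increasing $\phi$ on $F$, by one whose final cells each contain at most one point of $F$.

We construct the new sets $K_j'$ in order, so that each cell of $K_j'$ that meets $F$ lies in a cell of $K_j$. Let $I'$ be a cell of $K_{j-1}'$ that meets $F$, and let $I\supset I'$ be the corresponding cell of $K_{j-1}$. Let $x$ be the point of $K_j$ in $I$, or any point of $I$ if there is none. Insert into $I'$ the point $x'$ of $[\min(F\cap I'),\max(F\cap I')]$ nearest to $x$.

If the part of $I'$ to the left of $x'$ meets $F$, then $x\ge x'$, so this part lies in a cell of $K_j$. The right part is symmetric. Hence no $D_j$ increases on $F$. Each part also omits an extreme point of $F\cap I'$. After $m$ rounds, each cell therefore contains at most one point of $F$.

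*Step 3: the potential.* Let $\Phi_t=\inf_\phi\mathbb E[\phi(M_t);t<\zeta]$, where the infimum is over admissible sequences. Taking $c=0$ in (5) gives $0\le\Phi_t\le\frac65M_0$.

For $1\le t\le k$, choose $\phi_t$ attaining this infimum to within $M_0/(2T)$. By Step 2, we may require that each of its final cells contains at most one point of $F_t$. By (5), its first point $c$ satisfies
$$\tfrac13c^{1+\eta}\le2\,\mathbb E[|M_t-c|^{1+\eta}+M_t;\,t<\zeta]\le6M_0 .$$
Thus $\phi_t(x)\le\frac65(x+18M_0)$ on $[0,1]$. Since $\mathbb E[\phi_{t+1}(M_t);t<\zeta]\ge\Phi_t$, we obtain
$$\mathbb E[\phi_{t+1}(M_{t+1})-\phi_{t+1}(M_t);t<\zeta]\le\Phi_{t+1}-\Phi_t+\frac{M_0}{2T}+\frac65\,\mathbb E[M_\zeta+18M_0;\zeta=t+1].$$
The sum of the right side over $t<k$ is at most $25M_0$.

Let $G_t$ be the event that $t<\zeta$ and that the closed interval between $M_t$ and $M_{t+1}$ meets the final set $K_m$ of $\phi_{t+1}$. The term $\phi_{t+1}'(M_t)\Delta_t$ has conditional mean zero. Convexity and (6) therefore give
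$$\sum_{t<k}\mathbb E[|\Delta_t|^{1+\eta};G_t]\le9(6/\eta)^mM_0 .$$
Using $|\Delta_t|\le T^{-2}+T^{2\eta}|\Delta_t|^{1+\eta}$, we conclude that
$$\sum_{t<k}\mathbb E[|\Delta_t|;G_t]\le1/T+9\Lambda_mM_0.\tag{7}$$

*Step 4: the remaining jumps.* On $\{t+1<\zeta\}\setminus G_t$, the value $M_{t+1}$ is the only point of $F_{t+1}$ in the cell containing $M_t$. The sign of $\Delta_t$ on this event is thus determined at time $t$. By the martingale property, the contribution of this event to $\mathbb E|\Delta_t|$ is at most
$$\mathbb E[|\Delta_t|;G_t]+\mathbb E[|\Delta_t|;\zeta=t+1].$$
Doob's maximal inequality gives
$$\sum_{t<k}\mathbb E[|\Delta_t|;\zeta=t+1]\le\mathbb E\max_tM_t\le\int_0^1\min(1,M_0/x)\,dx\le1/T+M_0\log T.\tag{8}$$
The total is at most twice the sum of the bounds (7) and (8). Since $\log T\le\Lambda_m$, the lemma follows. ∎

For a Markov chain, write $P_{t:k}=P_t\cdots P_{k-1}$, and let $\mathbb E_{t,z}$ denote expectation starting from $Z_t=z$. For a function $h$ of $Z_k$, put $h_j=P_{j:k}h$ and
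$$\mathcal V_{t,z}(h)=\mathbb E_{t,z}\sum_{j=t}^{k-1}\|h_{j+1}(Z_{j+1})-h_j(Z_j)\| .$$

**Lemma A.2.** *In case (b) of Lemma 3.1, every bounded measurable $h\ge0$ satisfies*
$$\mathcal V_{t,z}(h)\le20\Lambda_{2w}\mathbb E_{t,z}h(Z_k)+4\|h\|_\infty/T.$$

*Proof.* We use Richter's theorem (Schmüdgen, 2017, Theorem 1.24). Given a positive measure and an $r$-dimensional space of real integrable functions, it provides a positive measure with at most $r$ atoms that has the same integrals on that space.

We replace $P_t,\dots,P_{k-1}$ in order, keeping the functions $h_j$ fixed. Suppose that $Z_j$ already has finite support. Let $\nu$ be the sum of the rows $P_j(x,\cdot)$ over this support, and let $p_x\ge0$ be their densities with respect to $\nu$. After removing a null set, these densities span at most $w$ dimensions.

Apply Richter's theorem to the functions $p_x$, the functions $p_xh_{j+1}$, and the single function
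$$y\mapsto\sum_x\mathbb P(Z_j=x)\,p_x(y)\{|h_{j+1}(y)-h_j(x)|+\mathcal V_{j+1,y}(h)\}.$$
This gives a measure $\nu'$ with at most $2w+1$ atoms. The new rows $p_x\,d\nu'$ are probability measures under which $h_{j+1}$ has mean $h_j(x)$. The total expected variation is unchanged.

At the end, $h_j(Z_j)$ is a martingale with at most $2w+1$ values at each time. Apply Lemma A.1 to $h_j(Z_j)/\|h\|_\infty$ with $\zeta=\infty$. ∎

### A.2 Proof of Lemma 3.1

Bounding sensitivity relative to the probability of reaching a state is an idea used by Chattopadhyay et al. (2018). We combine it with a division of time into phases that each use only $w-1$ states.

We argue by induction on $u$. The case $u=1$ is trivial. In case (a), let $v<u$ be the last time at which all rows of $P_{v:u}$ are at total variation distance less than $3/4$ from one another. Set $v=1$ if there is no such time, and also in case (b).

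*Step 1: phases.* Consider case (a) with $v+1<u$. By the choice of $v$, there is a set $H$ of states at time $u$ such that $\chi_t=P_{t:u}1_H$ has diameter at least $3/4$ at $t=v+1$. This diameter is nondecreasing in $t$. Hence $\min\chi_t\le1/4$ and $\max\chi_t\ge3/4$ for all $v<t\le u$.

Start the chain at $(t,z)$ with $t>v$, and let $\zeta_0=t$. If the martingale $\chi_j(Z_j)$ is at most $1/2$ at time $\zeta_i$, let $\zeta_{i+1}$ be the next time it is at least $3/4$. Otherwise, let $\zeta_{i+1}$ be the next time it is at most $1/4$. Set $\zeta_{i+1}=\infty$ if this does not happen by time $u$.

By Doob's inequality, each phase ends with conditional probability at most $2/3$. If $J_k$ is the number of phases started by time $k$, then $\mathbb E_{t,z}J_u\le3$. Until a phase ends, the chain avoids at least one specified state at each time. Lemma A.1 thus applies to each phase with $m=w-2$, conditionally on the history at its start. Summing over the phases gives, for every function $h\ge0$ of $Z_k$ with $t\le k\le u$,
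$$\mathcal V_{t,z}(h)\le20\Lambda_m\mathbb E_{t,z}[J_kh(Z_k)]+12\|h\|_\infty/T.\tag{9}$$
In case (b), Lemma A.2 gives (9) with a single phase. If $v+1=u$, then (9) is trivial.

*Step 2: accumulated error.* Put $r_k=f_k-P_kf_{k+1}$, $a=\operatorname{diam}f_u$, and
$$W=\sup_{v<t\le u,\ z}\ \mathbb E_{t,z}\sum_{k=t}^{u-1}\|f_{k+1}(Z_{k+1})-P_kf_{k+1}(Z_k)\|<\infty .$$
By (3), for all $t>v$ and all $z$,
$$\mathbb E_{t,z}\sum_{k=t}^{u-1}\|r_k(Z_k)\|\le\delta W.\tag{10}$$
In particular, $\sup\|r_k\|\le\delta W$ for $k>v$. Applying (10) at the start of each phase gives
$$\mathbb E_{t,z}\sum_{k=t}^{u-1}J_k\|r_k(Z_k)\|\le3\delta W.$$

We have the identity
$$f_t=P_{t:u}f_u+\sum_{k=t}^{u-1}P_{t:k}r_k.\tag{11}$$
So the expectation in the definition of $W$ is at most $\mathcal V_{t,z}(f_u-f_u(z_0))+\sum_{t<k<u}\mathcal V_{t,z}(r_k)$, for any fixed state $z_0$.

Each function $f$ in this sum can be written as $\sum_ih_ie_i$ with at most $2w$ terms, where the $e_i$ are unit vectors, $0\le h_i\le\|f\|$ and $\sum_ih_i\le2\|f\|$ pointwise. In case (a), use one term per state. In case (b), use the positive and negative parts of the real and imaginary parts. Applying (9) to each $h_i$, and using $w\le2\Lambda_m$, gives
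$$W\le(120\Lambda_m+24w)(a+\delta W)\le168\Lambda_m(a+\delta W).$$
Since $168\Lambda_m\delta\le1/2$, we obtain $W\le336\Lambda_ma$.

*Step 3: induction.* By (10) and (11), $\operatorname{diam}f_{v+1}\le a+2\delta W$. Using (3) at time $v$,
$$\sup\|f_v-P_{v:u}f_u\|\le\delta W+\delta(a+2\delta W)\le a/16 .$$
Hence $\sup\|f_v\|\le\sup\|f_u\|+a/16$, which finishes the proof if $v=1$.

If $v>1$, the choice of $v$ gives $\operatorname{diam}f_v\le3a/4+a/8$. The induction hypothesis then yields
$$\sup\|f_1\|\le\sup\|f_v\|+\tfrac12\operatorname{diam}f_v\le\sup\|f_u\|+a/2.\qquad∎$$

### A.3 Proofs of Theorem 3.2 and Corollary 3.5

*Proof of Theorem 3.2.* Fix a stage $u$. Let $\mathbb E^{a}$ denote expectation under the fixed treatments $a=(a_1,\dots,a_u)$. Then
$$\mathbb E^\theta R_u=\sum_a\mathbb E^a\Big[R_u\prod_{t\le u}\pi^\theta(a_t\mid X_t)\Big].$$
The integrand is bounded and holomorphic on the stated domain, so this formula defines the extension.

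Fix real $\theta,v$ with $\|v\|_1<\rho$, and let
$$\xi_t=\pi^{\theta+iv}(A_t\mid X_t)/\pi^\theta(A_t\mid X_t)-1.$$
For real $g$ and $y$,
$$\sigma(g+iy)/\sigma(g)=\{1+\sigma(-g)(e^{-iy}-1)\}^{-1}.$$
Since $|g(X_t,v)|\le\delta/2$, it follows that $|\xi_t|\le\delta$. The two complex treatment probabilities sum to one, so $\mathbb E^\theta[\xi_t\mid Z_t]=0$.

Under $\pi^\theta$, the states form a Markov chain of the type in Lemma 3.1. Define
$$f_t(z)=\mathbb E^\theta\Big[R_u\prod_{k=t}^u(1+\xi_k)\,\Big|\,Z_t=z\Big].$$
For $t<u$,
$$f_t(z)-P_tf_{t+1}(z)=\mathbb E^\theta[\xi_t\{f_{t+1}(Z_{t+1})-P_tf_{t+1}(z)\}\mid Z_t=z],$$
so (3) holds. The values of $f_u$ lie within $\delta$ of $[0,1]$. Hence $|f_1|\le3/2+2\delta\le2$.

The extension of $\mathbb E^\theta R_u$ at $\theta+iv$ equals $\mathbb Ef_1(Z_1)$. Averaging over $u$ gives $|V|\le2$, and Cauchy's estimate gives (4). ∎

*Proof of Corollary 3.5.* Run the program on fair coins. Let $f_t(z)$ be the multilinear polynomial in $a_t,\dots,a_{T-1}$ computed from state $z$ at time $t$. Give polynomials the norm $\|f\|=\sum_I\delta^{|I|}|\hat f(I)|$. With $z_\pm=\psi_t(z,\pm1)$,
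$$f_t(z)-P_tf_{t+1}(z)=a_t\{f_{t+1}(z_+)-f_{t+1}(z_-)\}/2.$$
Multiplication by the new variable $a_t$ multiplies the norm by $\delta$, so (3) holds with equality. Each $f_T(z)$ is the constant $0$ or $1$. Lemma 3.1(a) gives $\sum_I\delta^{|I|}|\hat f(I)|\le3/2$, which implies the claim. ∎

### A.4 Proof of Theorem 3.3

*Part (i).* The vectors $\theta^{(i)}=\{U_1+\dots+U_i+(s-i)\theta\}/s$ form a martingale from $\theta$ to $\tilde\theta$. Each increment has $L_1$ norm at most $2\|\theta\|_1/s$. In the Taylor expansion of $V$ along an increment, the linear term has mean zero. By (4), the remainder is at most $8\|\theta\|_1^2/(\rho s)^2$ in absolute value. Summing over the $s$ increments proves (i).

*Part (ii).* Consider Scenario 1, and put $\ell=b\varepsilon/(1-\varepsilon)$. The definition of $\varepsilon$ gives $b\varepsilon\le\log(1/\varepsilon)\le\ell$. The first inequality implies $b\le\varepsilon^{-2}$. For $C_0$ large enough,
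$$\ell\ge\tfrac12\log b\ge\frac{\log T}{16m}\ge256 .$$

*Step 1: one block.* Consider a block with sign $+1$ in which the policy has logit $g$. Write $\varepsilon\{1+y_j(g)\}$ for the probability that a node of height $j$ fires. For sign $-1$, replace $g$ by $-g$. Then
$$y_0(g)=\tanh(g/2),\qquad y_{j+1}=(1-\ell y_j/b)^b-1.$$
Each $y_j$ is monotone in $g$ and is at least $-1$. We claim that
$$y_m(g)+y_m(-g)\ge\tfrac1{72}\min\{\ell^{2m}g^2,1\}.\tag{12}$$

Let $a=\ell^m|y_0(g)|$, and first suppose $a\le2$. When $|\ell y_j|\le1$, the binomial expansion gives $|y_{j+1}+\ell y_j|\le(\ell y_j)^2$. It follows by induction that, for $j\le m-1$,
$$y_j=(-\ell)^jy_0(1+\vartheta_j),\qquad|\vartheta_j|\le4\ell^j|y_0|.$$
Indeed, for $j\le m-2$ this hypothesis gives $(1+|\vartheta_j|)^2\le2$ and $|\ell y_j|\le1$. Hence $|\vartheta_{j+1}|\le|\vartheta_j|+2\ell^{j+1}|y_0|\le4\ell^{j+1}|y_0|$.

The two numbers $-\ell y_{m-1}(\pm g)$ are therefore within $4a^2/\ell\le a/32$ of $a$ and $-a$, in some order. For $x\ge-b$, we have $(1+x/b)^b-1\ge x+\max(x,0)^2/4$. Thus
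$$y_m(g)+y_m(-g)\ge-8a^2/\ell+(31a/32)^2/4\ge a^2/8 .$$

At $a=2$, the larger of $y_m(\pm g)$ is at least $3/2$. By monotonicity, the sum is at least $1/2$ whenever $a>2$. Since $|y_0(g)|\ge\min(|g|,1)/3$, this proves (12).

*Step 2: the value function.* Let $g_\omega=g(x_\omega,\theta)$. Let $Q(\theta)\ge0$ be the average of $y_m(g_\omega)+y_m(-g_\omega)$ over $\Omega$. A block leaves a responsive subject responsive with probability
$$1-\beta(1+y_m)\le(1-\beta)\exp\{-\beta y_m/(1-\beta)\}.$$
The probability of being responsive after all $2/\beta$ blocks is therefore at most $p_0e^{-Q(\theta)}$, where $p_0=(1-\beta)^{2/\beta}\ge1/16$. It equals $p_0$ if all $g_\omega$ are zero.

Let $S=\sum_{j\ge1}\theta_j$. In the two groups of reward stages, the probabilities of the rewarded treatment add up to
$$\sigma(S+\theta_0/\tau)+\sigma(S-\theta_0/\tau)=1+\frac{\sinh S}{\cosh S+\cosh(\theta_0/\tau)}\le2\sigma\{\max(S,0)\}.$$
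The dense vector $\theta^\circ=(0,1/d,\dots,1/d)$ has $S=1$ and all $g_\omega=0$. Hence $V(\theta^\circ)\ge1/80$, and
$$V(\theta)\le V(\theta^\circ)\,e^{-Q(\theta)}\,\frac{\sigma\{\max(S,0)\}}{\sigma(1)}.\tag{13}$$

*Step 3: sparse policies.* Let $\theta$ be $s$-sparse with $\|\theta\|_1\le1$, so that $S\le1$. If $S\le1/2$, then (13) shows that $\theta$ loses a universal constant.

Suppose instead that $S>1/2$. We have $\tau g_\omega=\theta_0+\frac12\sum_{j\ge1}(\theta_j-S/d)\omega_j$. For $\omega$ uniform on $\Omega$, the Cauchy–Schwarz inequality on the support of $\theta$ gives
$$\mathbb Eg_\omega^2\ge\frac1{4\tau^2}\Big(\sum_{j\ge1}\theta_j^2-\frac{S^2}d\Big)\ge\frac{S^2}{4\tau^2}\Big(\frac1s-\frac1d\Big)\ge\frac1{32\tau^2s}.$$
Four-wise independence gives $\mathbb Eg_\omega^4\le3(\mathbb Eg_\omega^2)^2$. By the Paley–Zygmund inequality, $g_\omega^2\ge1/(64\tau^2s)$ with probability at least $1/12$. Then (12) implies
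$$Q(\theta)\ge\frac1{864}\min\Big\{\frac{\ell^{2m}}{64\tau^2s},1\Big\}.$$
Together with (13) and the lower bound on $\ell$, this proves (ii). ∎

### A.5 Proof of Theorem 3.4

*Part (i).* We use two facts about interpolation at $k+1$ Chebyshev points (Trefethen, 2013, Theorems 8.2 and 15.2). First, the interpolation operator has sup norm at most $\lambda_k$. Second, suppose that $f$ is analytic and bounded by $M$ in the open ellipse with foci $\pm1$ whose semiaxes add up to $1+\rho$. Then the interpolation error is at most $4M(1+\rho)^{-k}/\rho$. We also use Markov's inequality $\|f'\|_\infty\le k^2\|f\|_\infty$ for polynomials of degree $k$ on $[-1,1]$.

The ellipse lies in the strip $|\operatorname{Im}z|<\rho$, so Theorem 3.2 applies in each coordinate with $M=2$. Let $I_k$ denote tensor interpolation on $[-1,1]^p$. Interpolating one coordinate at a time gives $\|V-I_kV\|_\infty\le\gamma_k$. Applying Markov's inequality to each term of
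$$V-I_NV=\sum_{k\ge N}(I_{k+1}V-I_kV)$$
gives $\|\partial_j(V-I_NV)\|_\infty\le n^{-1/2}$.

By Hoeffding's inequality, with probability at least $1-\alpha$ every arm mean has error at most $[\log\{2(N+1)^p/\alpha\}/(2n_0)]^{1/2}$. On this event, the operator bound and Markov's inequality give
$$\sup_\Theta\|\nabla(\hat V-V)\|_2\le c_n.$$
Every maximizer of $V$ then belongs to $\mathcal C$. Under Assumption 3, every $\theta\in\mathcal C$ satisfies
$$\tfrac\kappa2\|\theta-\theta^*\|_2^2\le V(\theta^*)-V(\theta)\le2c_n\|\theta-\theta^*\|_2,$$
which gives the length bound. Finally, the sum defining $N$ is at most $C_p\rho^{-p-3}e^{-\rho N/4}$. This gives the bounds on $N$ and $c_n$.

*Part (ii).* In the first environment of Scenario 2,
$$V(\theta)=\frac{\lfloor T/2\rfloor}{T}\{1-\sigma(-\theta_0/\tau)^L\}^B.$$
For large $T$, we have $q/T\le q^L\le1/T$ and $T/4\le BL\le T/2$. Hence $V(e_0)\ge1/6$, and on $\Theta$,
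$$\partial_{\theta_0}\log V\ge BLq^{L+1}\ge q^2/4.$$
Since $1-\theta_0\ge\|\theta-e_0\|_2^2/2$ on $\Theta$, Assumption 3 holds with $\theta^*=e_0$ and with $\kappa$ depending only on $\tau$. By symmetry, it holds in the second environment with $\theta^*=-e_0$.

Fix $0<c<1-\log2/\log(1/q)$, which is possible because $q<1/2$. Under fair coins and for large $T$, a subject remains responsive with probability at most $\exp(-B2^{-L})\le\exp(-T^c)$.

Couple the two environments through the same treatments. Their data agree unless some subject remains responsive in one of them, and this has probability at most $2n\exp(-T^c)\le0.1$. In either environment, a CI with 95% coverage in both therefore contains both $1$ and $-1$ with probability at least $0.8$. ∎
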